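# A short proof of the convex hull and ranking theorems for Stackelberg security game formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stackelberg security games in which the defender may protect any set of at most $m$ targets and each of $p$ attacker types strikes one target. Casorrán, Fortz, Labbé and Ordóñez (2019) showed that their formulation (MIP-$p$-S) has a linear relaxation at least as tight as those of (SDOBSS) and (ERASER), and that for $p=1$ this relaxation is the convex hull of the feasible solutions. We derive both results from one elementary identity, of a kind familiar from disjunctive programming. The proof is self-contained and uses no duality, no formulation of exponential size and no theorem on general Stackelberg games. The ranking holds for all payoffs and all big $M$ constants that bound the corresponding payoff differences.

*Keywords:* Integer programming; Game theory; Bilevel optimization; Disjunctive programming

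## 1. Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower then chooses a best response to it. In a Stackelberg security game (SSG), the leader distributes resources over targets and the follower attacks one of them. Such models have been used to schedule airport patrols and air marshals (Jain et al., 2010). When the follower has several possible types, they are commonly solved by mixed integer linear programming (MILP), and the strength of the linear programming (LP) relaxation then matters.

Paruchuri et al. (2008) gave the formulation (DOBSS) for general Stackelberg games (GSGs), and Kiekintveld et al. (2009) gave the compact formulation (ERASER) for SSGs. Both use big $M$ constants. Conitzer and Korzhyk (2011) solved the single follower GSG with one LP, and Yin and Tambe (2012) obtained a relaxation for several types by convexifying each type separately. Casorrán et al. (2019) introduced the security formulations (SDOBSS) and (MIP-$p$-S). Their main result has two parts: (MIP-$p$-S) is the tightest of the three security formulations, and its relaxation is the convex hull of the feasible solutions when there is one attacker type. Bustamante-Faúndez et al. (2023) study more general sets of defender strategies.

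The proof of Casorrán et al. passes through GSG formulations with exponentially many variables. It projects these variables out using Farkas' Lemma and a case analysis of the multipliers, and then imports the theorem of Conitzer and Korzhyk. A second application of Farkas' Lemma gives the comparison with (ERASER).

In this paper, we replace these steps with one observation. For each attacker type, a fractional solution is an average of points at which a single target is attacked, and the weights are its own attack variables (Lemma 1). We draw two consequences. First, the convex hull theorem is this observation for $p=1$. Second, the ranking follows because a big $M$ inequality holds at each of the points being averaged, and hence at their average.

The averaging device is not ours. It is the elementary step in Balas' (1985) description of the convex hull of a union of polyhedra, and it underlies the GSG results of Conitzer and Korzhyk and of Yin and Tambe. That convex hull formulations dominate big $M$ formulations is also a standard principle (Vielma, 2015). Balas' theorem could be quoted to shorten the convex hull part, but we prove the little that is needed. Our contribution is the simplification: the same few lines also give both comparisons, including the one between the two big $M$ formulations.

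Section 2 defines the game. Section 3 presents the formulations and proves the two theorems. Section 4 transfers the argument to GSGs, and Section 5 concludes.

## 2. Notation and definition of the problem

Let $J=\{1,\dots,n\}$ be the set of targets and let $m$ be an integer with $1\le m<n$. A pure strategy of the defender is a subset of at most $m$ targets, possibly empty. The set $K$ contains $p$ attacker types, and type $k$ occurs with probability $\pi^k$. If type $k$ attacks target $j$, the defender receives $D^k(j|p)$ when $j$ is protected and $D^k(j|u)$ when it is unprotected. The attacker receives $A^k(j|p)$ or $A^k(j|u)$, respectively. The payoffs are arbitrary real numbers.

For $t\in\mathbb R$ and $b\in\mathbb R^J$, define the linear functions

$$
\begin{aligned}
a^k_j(t,b)&=A^k(j|p)\,b_j+A^k(j|u)\,(t-b_j),\\
d^k_j(t,b)&=D^k(j|p)\,b_j+D^k(j|u)\,(t-b_j).
\end{aligned}\tag{1}
$$

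We abbreviate $a^k_j(b)=a^k_j(1,b)$ and $d^k_j(b)=d^k_j(1,b)$. The *protection vector* $c$ of a mixed strategy lists the probability with which each target is protected. Thus $a^k_j(c)$ and $d^k_j(c)$ are the expected payoffs when type $k$ attacks $j$. Target $h$ is a *best response* of type $k$ to $c$ if $a^k_h(c)\ge a^k_\ell(c)$ for all $\ell\in J$.

With ties broken in the defender's favor, the SSG is the problem of maximizing $\sum_{k}\pi^k d^k_{h_k}(c)$ over protection vectors $c$ and best responses $h_k$ to $c$.

The next proposition serves only to identify the formulations with the game. Its proof is systematic sampling (Madow, 1949), known in security games as comb sampling (Tsai et al., 2010).

**Proposition 1.** *The set of protection vectors is $B=\{c\in[0,1]^J:\sum_{j}c_j\le m\}$.*

**Proof.** The set $B$ is convex and contains the incidence vector of every pure strategy, so it contains every protection vector. Conversely, given $c\in B$, place disjoint half-open intervals of lengths $c_1,\dots,c_n$ in $[0,m)$. Draw $U$ uniformly from $[0,1)$ and protect the targets whose intervals meet $U+\mathbb Z$. At most $m$ targets are protected, and since $c_j\le1$, target $j$ is protected with probability $c_j$. □

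## 3. Stackelberg security games – SSGs

In Section 3.1 we state the formulations and prove the convex hull theorem. In Section 3.2 we rank their relaxations.

### 3.1. Single level formulations

The binary variable $q^k_j$ indicates that type $k$ attacks $j$. The vector $y^k_j=(y^k_{\ell j})_{\ell\in J}$ stands for the product $q^k_jc$, and $f^k$ is the defender's payoff against type $k$. Every formulation maximizes $\sum_k\pi^kf^k$ with $q$ binary, subject to some of the following constraints. Each is imposed for all $k\in K$ and all values of its free indices $j,\ell\in J$.

$$\sum_{j\in J}q^k_j=1,\qquad q^k_j\ge0, \tag{2}$$

$$0\le y^k_{\ell j}\le q^k_j,\qquad \sum_{\ell\in J}y^k_{\ell j}\le m\,q^k_j, \tag{3}$$

$$c=\sum_{j\in J}y^k_j, \tag{4}$$

$$f^k=\sum_{j\in J}d^k_j(q^k_j,y^k_j), \tag{5}$$

$$a^k_j(q^k_j,y^k_j)\ge a^k_\ell(q^k_j,y^k_j), \tag{6}$$

$$0\le s^k-a^k_j(c)\le(1-q^k_j)\,M^k_j, \tag{7}$$

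$$a^k_\ell(c)-a^k_j(c)\le(1-q^k_j)\,M^k_{\ell j}, \tag{8}$$

$$f^k\le d^k_j(c)+(1-q^k_j)\,N^k_j. \tag{9}$$

| Formulation | Variables | Constraints |
|---|---|---|
| (MIP-$p$-S) | $c,q,y,f$ | (2)–(6) |
| (SDOBSS) | $c,q,y,f$ | (2)–(5), (8) |
| (SDOBSS$_s$) | $c,q,y,s,f$ | (2)–(5), (7) |
| (ERASER) | $c,q,s,f$ | (2), (7), (9), $c\in B$ |

These are the formulations of Casorrán et al. (2019). We keep $c$ and $f$ as variables throughout. In the first three formulations they are linear functions of $(q,y)$, so keeping them affects neither inclusions nor convex hulls. The printed display of (MIP-$p$-S) in that paper has a misprint in its list of constraints. We use the system derived there, namely its constraints (11), (12), (37), (38), (40) and (41).

We assume only that the constants satisfy

$$a^k_\ell(b)-a^k_j(b)\le M^k_{\ell j}\le M^k_j,\qquad d^k_\ell(b)-d^k_j(b)\le N^k_j\qquad\forall b\in B,\ \forall j,\ell\in J,\ \forall k\in K. \tag{10}$$

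This holds for the values in Proposition 5 of Casorrán et al., which we call the *standard constants*:

$$
\begin{aligned}
M^k_{\ell j}&=\max\{A^k(\ell|p),A^k(\ell|u)\}-\min\{A^k(j|p),A^k(j|u)\},\qquad M^k_j=\max_{\ell}M^k_{\ell j},\\
N^k_j&=\max_\ell\max\{D^k(\ell|p),D^k(\ell|u)\}-\min\{D^k(j|p),D^k(j|u)\}.
\end{aligned}
$$

For a formulation F, let $\mathcal P(\mathrm F)$ and $v(\mathrm F)$ be the feasible region and the optimal value of its LP relaxation, in which $q$ need not be binary.

We call $(c,q^k,y^k,f^k)$ the *block* of type $k$. For $h\in J$ and $b\in B$, the *pure point* $w^k(h,b)$ is the block that describes an attack on $h$ under protection $b$:

$$c=b,\qquad q^k=e_h,\qquad y^k_h=b,\qquad y^k_j=0\ \ (j\ne h),\qquad f^k=d^k_h(b).$$

Here $e_h$ is the $h$th unit vector.

**Lemma 1.** *Let $w$ be a block of type $k$ that satisfies (2)–(5). For each $h$ with $q^k_h>0$, put $b^h=y^k_h/q^k_h$. Then $b^h\in B$, and $w$ is the convex combination*

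$$w=\sum_{h:\,q^k_h>0}q^k_h\;w^k(h,b^h). \tag{11}$$

*If $w$ also satisfies (6), then each such $h$ is a best response of type $k$ to $b^h$.*

**Proof.** Take $j=h$ in (3) and (6) and divide by $q^k_h$. This gives $b^h\in B$ and the best response condition, respectively. If $q^k_j=0$, then (3) forces $y^k_j=0$, so (11) holds in the coordinates $q^k$ and $y^k$. It holds in the coordinates $c$ and $f^k$ by (4), (5) and the linearity of $d^k_h(\cdot,\cdot)$. The weights sum to one by (2). □

The following theorem contains Theorem 2 of Casorrán et al.

**Theorem 1.** *For every $p$, (MIP-$p$-S) is a formulation of the SSG. For $p=1$, its LP relaxation is the convex hull of its feasible solutions.*

**Proof.** A pure point $w^k(h,b)$ satisfies (2)–(5), and it satisfies (6) if $h$ is a best response to $b$. Conversely, if $q^k$ is binary, then (11) has a single term. The feasible solutions are therefore exactly those whose blocks are $w^k(h_k,c)$, with $c\in B$ and $h_k$ a best response to $c$. Their objective value is $\sum_k\pi^kd^k_{h_k}(c)$, so Proposition 1 gives the first claim.

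For $p=1$, the block is the whole solution, and (11) writes every point of the relaxation as a convex combination of feasible solutions. The reverse inclusion holds because the relaxation is convex. □

### 3.2. Comparison of the formulations

By Lemma 1, an inequality that is linear in one block need only be checked at pure points. This yields Theorem 3 and Proposition 6 of Casorrán et al.

**Theorem 2.** *For every $p$ and all constants satisfying (10):*

1. $\mathcal P(\text{MIP-}p\text{-S})\subseteq\mathcal P(\text{SDOBSS})$.
2. $\mathcal P(\text{SDOBSS})\subseteq Proj_{c,q,y,f}\,\mathcal P(\text{SDOBSS}_s)$, *with equality if $M^k_{\ell j}=M^k_j$ for all $j,\ell,k$.*
3. $Proj_{c,q,s,f}\,\mathcal P(\text{SDOBSS}_s)\subseteq\mathcal P(\text{ERASER})$.

*With the standard constants, there is a game for which inclusions 1 and 3 are both strict.*

**Proof.** *Part 1.* By Lemma 1, it suffices to check (8) at a pure point $w^k(h,b)$ where $h$ is a best response to $b$. For $j=h$, (8) is the best response condition. For $j\ne h$, it is part of (10).

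*Part 2.* A number $s^k$ satisfying (7) exists if and only if $\max_\ell a^k_\ell(c)$ is one. This happens exactly when (8) holds with $M^k_j$ in place of $M^k_{\ell j}$. Both claims follow, since $M^k_{\ell j}\le M^k_j$ and $q^k_j\le1$.

*Part 3.* Constraints (2) and (7) are common to both formulations. By Lemma 1, it suffices to check $c\in B$ and (9) at a pure point $w^k(h,b)$. There $c=b\in B$. For $j=h$, (9) holds with equality. For $j\ne h$, it is part of (10).

*Strictness.* We use the payoffs from the proof of Theorem 3 of Casorrán et al., with $n=2$, $m=1$ and $p=1$, and we drop the index $k$. Let $D(1|p)=A(2|u)=1$ and let all other payoffs be zero. Then

$$a_1(c)=0,\qquad a_2(c)=1-c_2,\qquad d_1(c)=c_1,\qquad d_2(c)=0,$$

and (5) reads $f=y_{11}$. The standard constants are $M_{11}=M_{12}=0$, and all the others equal $1$.

- In $\mathcal P(\text{MIP-1-S})$, (6) gives $y_{21}\ge q_1$ and (3) gives $y_{11}+y_{21}\le q_1$. Hence $f=0$.
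- The point $c=q=(\frac12,\frac12)$, $y_1=(\frac12,0)$, $y_2=(0,\frac12)$, $f=\frac12$ lies in $\mathcal P(\text{SDOBSS})$. So inclusion 1 is strict.
- In $\mathcal P(\text{SDOBSS}_s)$, (7) gives $q_1\le c_2$. Hence $f=y_{11}\le\min\{c_1,q_1\}\le\min\{c_1,c_2\}\le\frac12$.
- The point $c=(\frac13,\frac23)$, $q=(\frac23,\frac13)$, $s=\frac13$, $f=\frac23$ lies in $\mathcal P(\text{ERASER})$. So inclusion 3 is strict. □

All four formulations have the same objective, so we recover Corollary 6 of Casorrán et al.

**Corollary 1.** *For all constants satisfying (10),*

$$v(\text{MIP-}p\text{-S})\le v(\text{SDOBSS})\le v(\text{SDOBSS}_s)\le v(\text{ERASER}).$$

*The middle inequality is an equality if $M^k_{\ell j}=M^k_j$ for all $j,\ell,k$. The other two can be strict simultaneously.*

**Remark.** Casorrán et al. state part 2 of Theorem 2 as an equality. They obtain (8) from (7) by eliminating $s$, which gives $M^k_{\ell j}=M^k_j$, and this is our equality case. With the smaller standard constants, equality can fail. Take $n=3$, $m=p=1$, $A(\cdot|p)=(0,0,0)$ and $A(\cdot|u)=(0,1,2)$. The point $c=(0,0,1)$, $q=(\frac12,\frac12,0)$, $y_j=q_jc$, $s=1$, with $f$ given by (5), satisfies (2)–(5) and (7). It violates (8) for $\ell=2$ and $j=1$.

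## 4. General Stackelberg games – GSGs

The proofs used (3) only through the fact that it says $y^k_j\in q^k_jB$, and (1) only through linearity. They therefore apply to a GSG with leader payoffs $R^k_{ij}$ and follower payoffs $C^k_{ij}$, where $i$ ranges over the leader's pure strategies.

Let $B$ be the simplex of the leader's mixed strategies, so that Proposition 1 is not needed. Replace (3) by $y^k_j\ge0$ and $\sum_iy^k_{ij}=q^k_j$, and replace (1) by

$$a^k_j(t,b)=\sum_iC^k_{ij}b_i,\qquad d^k_j(t,b)=\sum_iR^k_{ij}b_i.$$

The four formulations become (MIP-$p$-G), the two versions of (DOBSS), and (D2), in the terminology of Casorrán et al. Lemma 1, Theorem 1 and parts 1–3 of Theorem 2 hold with the same proofs, still under (10). This recovers the inclusions in their Proposition 3 and Theorem 1, as well as the single follower LP of Conitzer and Korzhyk (2011).

## 5. Conclusions and future work

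The convex hull theorem for one attacker type and the ranking of the relaxations for any number of types both follow from identity (11).

The identity also shows where further strengthening must be sought. If $h$ is a best response to $b$, the pure point $w^k(h,b)$ extends to a feasible solution by letting the other types respond optimally to $b$. Hence every valid linear inequality for (MIP-$p$-S) that involves only one block already holds on its relaxation. A useful cut must link at least two attacker types, and finding such cuts is a natural next step.
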